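\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Bl}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Deterministic Gaussian Process Bandits:\\ The Optimal Double Exponent to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast regret can vanish when a sample of a Gaussian process (GP) is observed without noise. De Freitas, Smola and Zoghi obtained the rate $\exp(-ct/(\ln t)^{d/4})$ after $t$ observations in dimension $d$. For the squared exponential kernel and Mat\'ern kernels with $\nu>2$, we show that the best rate is of the form $\exp(-e^{\eta t})$, with upper and lower bounds on $\eta$ that both equal
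\[
\frac{2\ln k-\ln\ln k+O(\ln\ln\ln k)}{k^2}.
\]
Here $k=d$ at an interior maximum and $k=d-1$ at a maximum on a smooth boundary. A new algorithm attains this rate with high probability. For large $k$ it improves on Newton's method with optimally reused Hessians, whose exponent has $-2\ln\ln k$ as its second term. The lower bound on the regret holds almost surely for every algorithm.
\end{abstract}

\section{Introduction}

Consider an unknown function $f$ on a compact set $\D\subseteq\R^d$, and the problem of locating
\[
x^*=\operatorname*{argmax}_{x\in\D}f(x)
\]
from exact values $f(x_1),f(x_2),\dots$ at adaptively chosen points. The regret of a query is $r(x_t)=f(x^*)-f(x_t)$. We take $f$ to be a sample of a GP, and we count only function evaluations.

De Freitas, Smola and Zoghi \cite{FSZ} gave a branch and bound algorithm for this problem. Their main theorem bounds its regret by $A\exp(-ct/(\ln t)^{d/4})$ for all large $t$, with probability $1-\alpha$, when the maximum is non-degenerate. Later methods built on the optimistic partitioning of Munos \cite{Munos}. Kawaguchi et al.\ \cite{KKL} obtained an exponential bound whose base depends on the run, and Tran-The et al.\ \cite{Tran} obtained the rate $t^{-\sqrt t}$ for sufficiently smooth Mat\'ern priors. The worst case over a ball of the reproducing kernel Hilbert space (RKHS) is a different problem, with polynomial rates for Mat\'ern kernels \cite{Bull,Iwazaki}.

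A stronger benchmark comes from numerical analysis. Near a non-degenerate maximum in $k$ variables, Newton's method with finite differences already has error $\exp(-e^{\eta t})$. The exponent $\eta$ is called the efficiency of the method. It can be raised by reusing derivative matrices, as in Shamanskii \cite{Sham} and Brent \cite{Brent}; see \cite{DG} for a recent derivative-free version. If the Hessian is $\gamma$-H\"older, one Hessian and $m$ gradients cost $(k+1)(m+k/2)$ evaluations and raise the error to the power $1+\gamma m$. The best choice of $m$ gives
\begin{equation}\label{eq:classical}
\max_m\frac{\ln(1+\gamma m)}{(k+1)(m+k/2)}=\frac{2\ln k-2\ln\ln k+O(1)}{k^2}.
\end{equation}

We show that the first term of \eqref{eq:classical} is optimal and the second is not: the optimal coefficient of $\ln\ln k$ is $-1$. Equivalently, consider the long-run factor by which $k^2/2$ evaluations multiply the number of correct digits. It is of order $k/\ln k$ in \eqref{eq:classical}. Our algorithm achieves order $k/\sqrt{\ln k\,\ln\ln k}$, and no algorithm exceeds order $k/\sqrt{\ln k}$.

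The closest work on the algorithmic side is that of Shamanskii and Brent. Our method is an inexact Newton method \cite{DES}. As in secant methods \cite{Wolfe}, the evaluations that compute a step also update the derivative matrix. The difference is that we control which entries they update, so that the stale entries always involve few coordinates. To do so we extract a sum of three bilinear forms from one function value, by a device akin to Winograd's inner product identity \cite{Winograd} and Pan's aggregation \cite{Pan}.

On the side of lower bounds, Brent, Winograd and Wolfe \cite{BWW} bounded the order of root-finding methods in one variable. From that line of work we take the idea of perturbing $f$ by a polynomial that vanishes at all queries. Yao \cite{Yao} showed that minimizing a quadratic exactly takes $\Omega(d^2)$ values, and Dorn et al.\ \cite{Dorn} treat positive accuracy. These results do not determine the efficiency in several variables. Our bound must also hold for almost every sample of a fixed prior, including priors with analytic samples.

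\section{Gaussian process bandits}

\subsection{Gaussian processes}\label{sec:gp}

Let $f\sim\mathrm{GP}(0,\kappa)$, where $\kappa$ is stationary on $\R^d$ with spectral density $\hat\kappa$. We assume that for some $0<\gamma<\gamma'<1$ and $a,c>0$,
\begin{equation}\label{eq:A}
\int|\omega|^{4+2\gamma'}\hat\kappa(\omega)\,d\omega<\infty,
\qquad \hat\kappa(\omega)\ge c\,e^{-a|\omega|^2}.
\end{equation}
This covers squared exponential kernels and Mat\'ern kernels with $\nu>2$, isotropic or not. By the first condition and Kolmogorov's criterion, $f$ is almost surely $C^{2,\gamma}$ on compact sets.

By the second condition, after rescaling $x$ and $f$ we can write $f=f_0+f_1$ with independent Gaussian summands, where $f_1$ has kernel $e^{-|x-x'|^2/2}$. Let $\Hs$ be the RKHS of this last kernel, with norm $\|\cdot\|$, and put $h_\circ(x)=e^{-|x|^2/2}$. The functions $h_\circ(x)x^{\mathbf a}/\sqrt{\mathbf a!}$, $\mathbf a\in\mathbb N_0^d$, form an orthonormal basis of $\Hs$. Unit vectors of $\Hs$ are $1$-Lipschitz, and their derivatives of any fixed order are uniformly bounded.

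An algorithm chooses $x_{n+1}\in\D$ as a measurable function of its observations and an independent random seed. Given $f_0$, the seed and $n$ observations, $f_1$ is Gaussian, and its covariance is the reproducing kernel of
$\Hs_n=\{z\in\Hs:z(x_1)=\dots=z(x_n)=0\}$.
Expanding in an orthonormal basis of $\Hs_n$ gives the following standard fact.
\begin{itemize}
\item[(S)] Let $U\subseteq\Hs_n$ be a finite-dimensional subspace determined by $x_1,\dots,x_n$. Under the above conditioning, $f$ has the law of $\Phi+\xi$, where $\xi$ is a standard Gaussian vector of $U$ independent of the random function $\Phi$.
\end{itemize}

To treat interior and boundary maxima together we use charts. A \emph{patch} of dimension $k$ is a $C^3$ map $\psi$ from a closed ball $B\subset\R^k$ into $\D$ that has a linear left inverse $\pi$. Its \emph{core} is $\psi(B')$, where $B'$ is the concentric ball of half the radius. A patch of dimension $0$ is a point. We fix a finite or countable list of patches. Every compact $\D$ has a list whose cores cover its interior, with $k=d$, and the smooth part of its boundary, with $k=d-1$. For a polytope the cores can cover all of $\D$, with $k$ the dimension of the face.

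\subsection{Surrogates for optimization}

Fix a patch and let $F=f\circ\psi$. The algorithm works in phases. Phase $j$ has a base point $y_j$ and a nominal accuracy $\rho_j=\rho^{\lambda^j}$, where $\rho$ is small and $\lambda>1$. Its surrogate is the quadratic Taylor polynomial of $F$ at $y_j$. The gradient is estimated by forward differences with step $\ell^2$, where $\ell=\rho_j^{10/\gamma}$; call the estimate $\widehat\nabla$. The Hessian $H=\nabla^2F(y_j)$ is accessed through \emph{probes}
\[
2\ell^{-2}\bigl(F(y_j+\ell v)-F(y_j)-\ell\,\widehat\nabla^\top v\bigr)\approx v^\top Hv,
\]
each costing one evaluation. Two probes measure $u^\top Hv$ by polarization. We call this a \emph{direct} measurement.

An \emph{entry} is an unordered pair of possibly equal coordinates. For a symmetric matrix $X$ and a set $Y$ of entries, $X_Y$ is $X$ with all other entries set to zero, and $|X|_\infty$ is the largest absolute entry. For each entry $e$ the algorithm keeps a \emph{record}. This consists of a linear functional $\chi_e$ satisfying
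\begin{equation}\label{eq:dom}
|\chi_e(X)-X_e|\le\tfrac12|X|_\infty\quad\text{for all symmetric }X,
\end{equation}
together with a measured value $c_e$. A direct record has $\chi_e(X)=X_e$. By \eqref{eq:dom}, the equations $\chi_e(\widehat H)=c_e$ have a unique symmetric solution $\widehat H$. This matrix is used as a preconditioner.

\subsection{Our algorithm}

Each phase solves the Newton equation by iteration. An iteration needs a fresh product only with the stalest part of the Hessian, which involves few rows. Every number in that product is measured with two Hessian entries added to it. The added entries barely disturb the iteration, and afterwards the same measurement serves as a new record.

\paragraph{Parameters.} Let $\lambda_0=1+\gamma/2$. For $k$ at least a sufficiently large $k_0(\gamma)$, set
\begin{gather*}
L=\lceil3\log_{\lambda_0}\ln k\rceil,\quad
q=\Bigl\lceil\sqrt{(\log_{\lambda_0}k)/(2L)}\Bigr\rceil,\quad p=2q^2,\quad P=pL,\\
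G=q\lceil k^{1/3}\rceil,\quad g=\lceil\sqrt{k/G}\rceil,\quad Q=8G/q,\quad
w=\Bigl\lfloor\frac{G-1}{64qL}\Bigr\rfloor,\\
R=wg^2,\quad R_0=\lfloor\ln^2k\rfloor,\quad \lambda=(\gamma R/4)^{1/P}.
\end{gather*}
Here $P\ge\log_{\lambda_0}k$, $P\sim\log_{\lambda_0}k$ and $R\sim k/(64qL)$, so $\lambda\to\lambda_0$. Thus for large $k$,
\begin{equation}\label{eq:par}
R\asymp\frac{k}{\sqrt{\ln k\,\ln\ln k}},\qquad 1<\lambda\le\lambda_0,\qquad \lambda^L\ge R_0 .
\end{equation}
We pad the dimension to $k'=Gg^2$ by replacing $F(y)$ with $F(y)-|y'|^2/2$, starting the dummy variables $y'$ at zero.

\paragraph{Blocks.} Divide the coordinates into $G$ \emph{groups} of size $g^2$. A \emph{tile} is the set of $g^4$ entries joining two distinct groups. Divide the groups into $q$ equal classes, and list the tiles so that those joining the same pair of classes, possibly equal, are consecutive. The \emph{blocks} $\Bl_0,\dots,\Bl_{p-1}$ are the first $p$ consecutive intervals of $2LQw$ tiles in this list. They exist because $w=\lfloor\binom G2/(2pLQ)\rfloor$. Block indices are read modulo $p$, and entries in no block are called \emph{loose}.

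A block has at most $G^2/(4q^2)$ tiles, and every pair of classes has at least that many. So a block touches at most four classes, and two blocks touch at most $Q$ groups. Declare half of the tiles of each block \emph{early} and the other half \emph{late}.

\paragraph{Schedule.} \emph{Era} $b$ consists of the phases $bL,\dots,bL+L-1$. In this era put $Z=\Bl_b\cup\Bl_{b+1}$, and fix $Q$ \emph{active} groups that include all groups touched by $Z$. Each phase has $R$ iterations, divided into $w$ runs of $g^2$. An active group and a run form a \emph{pass}, so an era has $LQw$ passes. Give each pass one late tile of $\Bl_b$ and one early tile of $\Bl_{b+1}$, using each such tile once. This assignment repeats every $p$ eras.

Within a pass, an index $(i_1,i_2,i_3,i_4)\in\{1,\dots,g\}^4$ specifies:
\begin{itemize}
\item the coordinate $l$ of the active group labelled $(i_1,i_2)$;
\item the iteration $n$ of the run labelled $(i_3,i_4)$;
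\item the entry $e$ of the late tile in row $(i_1,i_3)$ and column $(i_2,i_4)$;
\item the entry $e'$ of the early tile in row $(i_1,i_4)$ and column $(i_2,i_3)$.
\end{itemize}
Thus each pair $(l,n)$ has its own $e$ and $e'$. In the algorithm, expressions involving $H$ stand for their measured values.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Input: the list of patches, $\gamma$ and $\rho$.

\smallskip\noindent\textbf{Localize.} Evaluate $f$ on a finite $\rho^3$-net of $\D$ and let $x^+$ be the best point. Take the first patch whose core has a point $\psi(y_0)$ within $\rho^{5/4}$ of $x^+$. If $k=0$, query that point forever. Otherwise give every entry a direct record at $y_0$.

\smallskip\noindent\textbf{For} $j=0,1,2,\dots$, with $b=\lfloor j/L\rfloor$, $\beta=\rho_j^{2/R}$ and $\omega_n=16\sqrt{k'}\,\beta^n$:
\begin{enumerate}
\item Compute $\widehat\nabla$, give the loose entries new direct records, and solve for $\widehat H$.
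\item Set $z_0=0$. For $n=0,\dots,R-1$, use Lemma \ref{lem:pass} to measure, for all $l$ in active groups,
\[
\mu_{l,n}(H)=\omega_n^{-1}(H_Zz_n)_l+H_e+\tfrac14H_{e'} .
\]
Put $(s_n)_l=\omega_n(\mu_{l,n}(H)-\mu_{l,n}(\widehat H))$ for these $l$, and $(s_n)_l=0$ otherwise. Let $n'=R_0\lfloor n/R_0\rfloor$, and measure $H_{Z^c}z_n$ directly if $n=n'$. Set
\[
z_{n+1}=-\widehat H^{-1}\bigl(\widehat\nabla+s_n+(H-\widehat H)_{Z^c}\,z_{n'}\bigr).
\]
\item Measure $H_Zz_R$ directly. For each $(l,n)$, replace the record of $e$ by
\[
\chi_e(X)=X_e+\tfrac14X_{e'}+\omega_n^{-1}\bigl(X_Z(z_n-z_R)\bigr)_l,\qquad
c_e=\mu_{l,n}(H)-\omega_n^{-1}(H_Zz_R)_l .
\]
\item If $j$ is the last phase of its era, go through every $(l,n)$ of every phase of the era, with the $z_n,z_R,\omega_n$ of that phase. Use Lemma \ref{lem:pass} to measure
\[
\chi_{e'}(X)=X_{e'}+4\omega_n^{-1}\bigl(X_{\Bl_{b+1}}(z_n-z_R)\bigr)_l
\]
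at the current $H$, and make this the record of $e'$. Then amend $(\chi_e,c_e)$ by subtracting $\frac14(\chi_{e'},c_{e'})$.
\item Set $y_{j+1}=y_j+z_R$.
\end{enumerate}
\hrule\medskip

Step 4 removes all dependence of the records of $\Bl_b$ on $\Bl_{b+1}$. Without it, the error of the stalest block could spread through the whole of $\widehat H$.

For $1\le k<k_0$ we use plain Newton steps: $\lambda=\lambda_0$, $P=1$, all entries are loose, and $y_{j+1}=y_j-\widehat H^{-1}\widehat\nabla$. If an instruction ever cannot be carried out, the algorithm queries $x^+$ from then on.

\section{Analysis}

\subsection{Approximation results}

We first state what is needed for the algorithm, and then what is needed for the lower bound. All proofs are in Section \ref{sec:proofs}. Lemma \ref{lem:growth} is a familiar consequence of Alexandrov's theorem.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
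Almost surely $f$ has a unique maximizer $x^*$ on $\D$, and there is a random $c>0$ with $r(x)\ge c|x-x^*|^2$ for all $x\in\D$.
\end{lemma}

\begin{lemma}[Three Forms per Probe]\label{lem:pass}
For $1\le m<m'\le4$, let $a_{mm'}$ be a vector that depends on $(i_1,\dots,i_4)\in\{1,\dots,g\}^4$ only through $(i_m,i_{m'})$. The $g^4$ numbers
\[
a_{12}^\top Ha_{34}+a_{13}^\top Ha_{24}+a_{14}^\top Ha_{23}
\]
can be measured with $g^4+36g^3$ probes. Each is a fixed linear combination of at most $37$ probes. The vectors $a_{34}$ may be supplied one at a time, each after the numbers involving the previous ones have been returned.
\end{lemma}

In Step 2, $a_{12}$ is the $l$th unit vector, and $a_{34}$ is $\omega_n^{-1}z_n$ restricted to the groups that $Z$ joins to the group of the pass. The other four vectors are the unit vectors that select $e$ and $e'$, with $a_{14}$ scaled by $\frac14$. Step 4 has the same form, with $a_{13}=a_{24}=0$.

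\begin{proposition}[Local Convergence]\label{prop:local}
Let $F\in C^{2,\gamma}(B)$ have a critical point $y^*\in B'$ with negative definite Hessian. If $\rho$ is small enough and $|y_0-y^*|\le\rho$, then for every $j$ all points evaluated in phase $j$ lie within $2\rho_j$ of $y^*$. Any $P$ consecutive phases use at most $n_k$ evaluations, where $n_k=\frac{k^2}{2}(1+O(1/\ln k))$ depends only on $k$ and $\gamma$.
\end{proposition}

For the lower bound, fix a patch with $k\ge1$ and a number $K$. Write $\bar z=z\circ\psi$ and $N=\binom{k+2}2$. Call $f$ \emph{regular} if $\|\bar f\|_{C^{2,\gamma}(B)}\le K$ and there is $y^*\in B'$ with
\[
\bar f(y)\le\bar f(y^*)-|y-y^*|^2/K\qquad(y\in B).
\]
For regular $f$ put $A=-\nabla^2\bar f(y^*)$, so that $cI\preceq A\preceq CI$. In the rest of this subsection, constants and the meaning of ``small'' depend only on the patch, $d$, $K$ and $\gamma$.

The next lemma concerns the ellipsoid that describes the remaining uncertainty in the gradient at $y^*$. It says that the unresolved Hessian directions nearly preserve this ellipsoid.

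\begin{lemma}[Invariance]\label{lem:inv}
Let $f=\Phi+\xi$, with $\Phi$ fixed and $\xi$ standard Gaussian in a subspace $U\subset\Hs$ of dimension at most $2N$. Let $\tau>0$ be small, $\eps=\tau^{1+\gamma}$ and $\Lambda\ge1$. For regular $f$ define
\[
E(U)=\{\nabla\bar z(y^*)+\eps u:\ z\in U,\ u\in\R^k,\ \|z\|^2+|u|^2\le1\}.
\]
Outside an event of probability $C/\Lambda$, if $f$ is regular then
\[
\nabla^2\bar z(y^*)A^{-1}v\in C\Lambda\,E(U)
\]
for all $v\in E(U)$ with $|v|\le\tau$ and all $z\in U$ with $\|z\|\le1$ and $|\nabla\bar z(y^*)|\le\eps$.
\end{lemma}

\begin{lemma}[From Gradients to Values]\label{lem:value}
Let $f=\Phi+sz$, with $\Phi$ and $z\in\Hs$ fixed and $s$ standard normal. For $a,b>0$,
\[
\Pr\{f\text{ is regular},\ |\bar z(y^*)|\le a,\ |\nabla\bar z(y^*)|\ge b\}\le Ca/b^2 .
\]
\end{lemma}

Ellipsoids that are nearly preserved by many symmetric matrices cannot shrink quickly under rank-one updates. The square root in the following bound produces the second term of our exponent.

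\begin{lemma}[Slow Contraction]\label{lem:slow}
Let $M$ be a power of $4$. Let $0\prec W_0\preceq\dots\preceq W_M$ be $k\times k$ matrices whose consecutive differences have rank at most one, and put $|x|_i^2=x^\top W_ix$. Suppose $\Lambda\ge1$ and $\mathcal S$ is a space of symmetric matrices of dimension at least $2M$ with
\[
|Sx|_i\le\Lambda\|S\|_F\,|x|_i\qquad(S\in\mathcal S,\ x\in\R^k,\ 0\le i\le M).
\]
Then $\lambda_{\min}(\ln W_M-\ln W_0)\le3\sqrt M\,\ln(2k\Lambda^2)$.
\end{lemma}

Now fix any algorithm. Let $M\le N/3$ be a power of $4$, possibly $1$, and put $J=\lfloor N/M\rfloor-3$. For $j\ge1$, a \emph{witness of level $j$} is a unit vector of $\Hs$ that is a measurable function of $x_1,\dots,x_{jM}$, vanishes at these points, and equals $h_\circ$ times a polynomial of degree at most $2j$. For $j\le0$ the only witness is $h_\circ$. A witness that is not small at $x^*$ shows that none of these queries is close to $x^*$.

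\begin{proposition}[Persistence of Witnesses]\label{prop:wit}
Let $j\ge0$, and let $h,h'$ be witnesses of levels $j-J$ and $j$. There are witnesses $h_1,\dots,h_{2N}$ of level $j+1$ with the following property. Let $0<\delta'\le\delta\le1/(j+1)$ with $\delta$ small. Outside an event of probability $C\delta$, if $f$ is regular, $|\bar h(y^*)|\ge\delta$ and $|\bar h'(y^*)|\ge\delta'$, then
\[
\max_l|\bar h_l(y^*)|\ge\min\bigl\{(\delta')^{30},\ \delta^{96\sqrt M/\gamma}\bigr\}.
\]
\end{proposition}

\subsection{Decay of regret}

Proposition \ref{prop:local} limits the regret of Algorithm 1 from above, and iterating Proposition \ref{prop:wit} limits the regret of every algorithm from below.

\begin{theorem}\label{thm:main}
Suppose we are given a compact set $\D\subseteq\R^d$ with a list of patches, and $f\sim\mathrm{GP}(0,\kappa)$ with $\kappa$ satisfying \eqref{eq:A}. There are positive finite numbers $\eta_k^-,\eta_k^+$ for $k\ge1$, depending only on $k$ and $\gamma$, with
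\begin{align*}
k^2\eta_k^-&=2\ln k-\ln\ln k-\ln\ln\ln k+O(1),\\
k^2\eta_k^+&=2\ln k-\ln\ln k+O(1)
\end{align*}
as $k\to\infty$, for which the following holds on the event that $x^*$ lies in some core. Let $k$ be the dimension of the first patch whose core contains $x^*$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ there are deterministic $\rho$ and $T$ such that, outside an event of probability $\alpha$, Algorithm 1 satisfies
\[
r(x_t)\le\exp\bigl(-e^{\eta_k^-(t-T)}\bigr)\qquad\text{for all }t>T.
\]
When $k=0$ this is to be read as $r(x_t)=0$.
\item[(b)] For every algorithm, almost surely, if $k\ge1$ there is a finite random $C_*$ with
\[
r(x_t)\ge\exp\bigl(-C_*e^{\eta_k^+t}\bigr)\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

We add three remarks on the hypotheses. First, with the list of patches described in Section \ref{sec:gp}, the theorem covers both the interior case $(\dagger)$ and the boundary case $(\ddagger)$ of \cite{FSZ}, as well as maxima on any face of a polytope. Second, \eqref{eq:A} is stronger than the four derivatives of $\kappa$ assumed in \cite{FSZ}. It holds for the kernels for which that paper verifies non-degeneracy, and here non-degeneracy is a consequence of it. Third, our queries range over $\D$ and are not confined to a lattice.

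\begin{corollary}
When the bound in (a) holds, the cumulative regret of Algorithm 1 is finite, and for $k\ge1$ it reaches regret $\varepsilon$ within $(1/\eta_k^-)\ln\ln(1/\varepsilon)+O(1)$ evaluations. In the setting of (b), every algorithm almost surely needs at least $(1/\eta_k^+)\ln\ln(1/\varepsilon)-O(1)$ evaluations, with a random $O(1)$ term.
\end{corollary}

\section{Discussion}

Theorem \ref{thm:main} determines the first two terms of the best double exponent. These terms are the same for all priors satisfying \eqref{eq:A}. In particular, analytic samples allow no gain, to this order, over samples that are only slightly smoother than $C^2$.

The second term has a simple source. The oldest $1/\ln k$ fraction of the Hessian information limits progress. It can be confined to about $k/\sqrt{\ln k}$ coordinates, and Lemma \ref{lem:slow} shows that no other arrangement is essentially better.

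The result is asymptotic and relies on exact arithmetic. Algorithm 1 overtakes \eqref{eq:classical} only in very large dimension, and we do not propose it for practical use. The exact exponent for a fixed $k$ is not determined here. A gap of $\ln\ln\ln k+O(1)$ also remains in $k^2\eta$. It arises because an era lasts about $\ln\ln k$ phases, and we do not know whether it can be removed.

\section{Proofs}\label{sec:proofs}

\subsection{Approximation results}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
The components of $\phi(x)=h_\circ(x)(1,x)$ are orthonormal in $\Hs$. By (S) with $n=0$, write $f=\Phi+\xi^\top\phi$ with $\xi$ standard Gaussian in $\R^{d+1}$, and condition on $\Phi$. The function $m(\xi)=\max_\D(\Phi+\xi^\top\phi)$ is convex and Lipschitz. By Alexandrov's theorem \cite{EG}, a finite convex function has a second-order expansion at almost every point. So for almost every $\xi$ there is $C$ with
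\[
m(\xi+u)\le m(\xi)+u^\top\nabla m(\xi)+C|u|^2\quad\text{for all }u,
\]
the Lipschitz bound covering large $u$. For any maximizer $x^*$, the vector $\phi(x^*)$ is a subgradient of $m$ and therefore equals $\nabla m(\xi)$. Hence
$f(x)+u^\top\phi(x)\le f(x^*)+u^\top\phi(x^*)+C|u|^2$ on $\D$. Optimizing over $u$ gives $r(x)\ge|\phi(x)-\phi(x^*)|^2/(4C)$. Finally, $\phi$ has a Lipschitz inverse on $\phi(\D)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pass}]
For each index, probe the sum $v$ of the six vectors. In the expansion of $v^\top Hv$, the terms with disjoint labels add up to twice the required number. There remain six squares and twelve cross terms whose labels intersect. Each depends on at most three of the four indices, so at most $18g^3$ such quantities occur in all. Measure each directly when it is first needed, and store it. No probe for a given index uses $a_{34}$ at any other value of $(i_3,i_4)$.
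\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Constants in the error estimates depend on $F,k,\gamma$, but not on $\rho$ or $j$. Put $H^*=\nabla^2F(y^*)$, and define $\rho_i=\rho^{\lambda^i}$ for negative $i$ as well. Assume first that $k\ge k_0$.

The \emph{date} of a record is the phase in which it was created. The amendment in Step 4 does not change the date. We prove by induction that, at the start of phase $j$, we have $|y_j-y^*|\le\rho_j$, all records satisfy \eqref{eq:dom}, and every record of date $i$ satisfies
\begin{equation}\label{eq:date}
|c_e-\chi_e(H^*)|\le C_0\rho_i^\gamma .
\end{equation}

\emph{Measurement errors.} Taylor's theorem gives $|\widehat\nabla-\nabla F(y_j)|\le C\ell^2$. It also bounds the error of a probe by $C(\ell^\gamma|v|^{2+\gamma}+\ell|v|)$. We show below that $|z_n|\le2$. Since $\omega_n\ge\rho_j^2$, all probes then have $|v|\le C\rho_j^{-2}$. So every measurement has error $O(\rho_j^4)$ and uses points within $C\rho_j^8$ of $y_j$. In particular the initial records satisfy \eqref{eq:date}.

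\emph{The preconditioner.} Call a set $Y$ of entries closed if $\chi_e(X)$ depends only on $X_Y$ for every $e\in Y$. Suppose $Y$ is closed and all its records have date at least $i$. Applying \eqref{eq:dom} and \eqref{eq:date} to $X=(\widehat H-H^*)_Y$ gives $|X|_\infty\le C_0\rho_i^\gamma+\frac12|X|_\infty$, so $|X|_\infty\le2C_0\rho_i^\gamma$.

After Step 4, the amended functional is $X_e+\omega_n^{-1}(X_{\Bl_b}(z_n-z_R))_l$, and $\chi_{e'}$ involves only $\Bl_{b+1}$. Thus every block is closed at the start of each era, and both $Z$ and $Z^c$ are closed throughout the era.

Every record in a block is renewed once every $P$ phases, so all dates are at least $j-P$. The next renewal in a block outside $Z$ comes no sooner than phase $(b+2)L-1\ge j+L$. Hence all dates in $Z^c$ are at least $j+L-P$. Now $\rho_{j-P}^\gamma=\rho_j^{4/R}=\beta^2$, $\lambda^L\ge R_0$ and $H-H^*=O(\rho_j^\gamma)$. For $\Delta=H-\widehat H$ we obtain
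\begin{equation}\label{eq:Delta}
|\Delta_Z|_\infty\le C\beta^2,\qquad|\Delta_{Z^c}|_\infty\le C\beta^{2R_0}.
\end{equation}
In particular $\|\widehat H^{-1}\|\le C$ for small $\rho$.

\emph{The iteration.} Let $z_\infty=-H^{-1}\nabla F(y_j)$, so that $|z_\infty|\le C\rho_j\le1$. We claim that $|z_n-z_\infty|\le\beta^n$ for $0\le n\le R$. This holds for $n=0$; assume it up to some $n<R$. Since $e,e'\in Z$ and $\rho_j^4\le\beta^{n+2}$, \eqref{eq:Delta} gives $s_n=\Delta_Zz_n+O(\beta^{n+2})$. Subtract the identity $z_\infty=-\widehat H^{-1}(\nabla F(y_j)+\Delta z_\infty)$ from the update to get
\[
z_{n+1}-z_\infty=-\widehat H^{-1}\bigl(\Delta_Z(z_n-z_\infty)+\Delta_{Z^c}(z_{n'}-z_\infty)+O(\beta^{n+2})\bigr).
\]
As $n'+2R_0\ge n+2$, the right side has norm at most $C\beta^{n+2}\le\beta^{n+1}$. This proves the claim, and with it $|z_n|\le2$.

The exact Newton step satisfies $|y_j+z_\infty-y^*|\le C\rho_j^{1+\gamma}$, and $\beta^R=\rho_j^2$. Therefore $|y_{j+1}-y^*|\le\rho_j^{\lambda_0}\le\rho_{j+1}$.

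\emph{The new records.} We have $\|z_n-z_R\|_1\le2\sqrt{k'}\beta^n=\omega_n/8$. So \eqref{eq:dom} holds with constant $\frac38$ in Step 3, with $\frac12$ for $\chi_{e'}$, and with $\frac18$ for the amended $\chi_e$.

The value of each new record is its functional evaluated at $H$, up to $O(\rho_j^2)$. This gives \eqref{eq:date}. The single amendment of a record adds the error of a record of the same or a later date. Record values are formed from measurements alone, without $\widehat H$, so $C_0$ can be fixed in advance. The induction is complete.

For $k<k_0$ we have $\widehat H=H+O(\rho_j^4)$, and the estimate for the Newton step applies directly.

\emph{Counting.} In $P$ phases, Steps 2 and 4 together apply Lemma \ref{lem:pass} exactly $2pLQw\le G^2/2$ times. Since $g\ge k^{1/4}$ for large $k$ and $k'=k(1+O(1/g))$, this costs at most $\frac{k^2}2(1+O(k^{-1/4}))$ evaluations.

Fewer than $2pLQ=32qLG$ tiles are loose, and at most $Gg^4$ entries lie within groups. So loose entries cost $O(Lk^{5/3})$ per phase. The gradient and the directly measured products cost $O(k(1+R/R_0))$ per phase. By \eqref{eq:par} and $P=O(\ln k)$, these last two costs total $O(k^2/\ln^{3/2}k)$ over $P$ phases.
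\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
We may assume $\bar\Phi\in C^{2,\gamma}(B)$, since otherwise $f$ is never regular. Take a maximal $\tau$-separated subset of $B'$. For each point $a$ of this net, put $A_a=-\nabla^2\bar f(a)$. When $A_a$ is invertible, define $\Gamma:U\oplus\R^k\to\R^k$ by
\[
\Gamma(z,u)=\nabla\bar z(a)+\nabla^2\bar z(a)A_a^{-1}\nabla\bar f(a)+\eps u .
\]
This map is onto and depends rationally on $\xi$. Differentiating with respect to $\xi$ in a direction $w\in U$ gives
\begin{equation}\label{eq:dG}
(\partial_w\Gamma)(z,u)=\nabla^2\bar z(a)A_a^{-1}\Gamma(w,0).
\end{equation}

\emph{The exceptional event.} Let $(w_i)$ be a basis of $U$ that is orthonormal for the norm
\[
\|w\|_a^2=\|w\|^2+\tau^{-2}|\nabla\bar w(a)|^2 .
\]
This norm does not depend on $\xi$. Let $I_a$ be the set of $\xi$ for which $f$ is regular and $|y^*-a|\le\tau$. On $I_a$ we have $A_a\succeq cI$. Call $\xi\in I_a$ \emph{bad for $a$} if $|\partial_{w_i}D|>\Lambda|D|$ for some $i$ and some $k\times k$ minor $D$ of $\Gamma$. Minors are taken in a fixed orthonormal basis of $U\oplus\R^k$ for its original norm.

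Fix $a$, $i$, $D$ and a line $\xi_0+sw_i$ that meets $I_a$. On this line $D$ is a quotient of polynomials in $s$ of degree at most $k^2$. If $D$ vanishes identically, it makes no point bad. Otherwise $|D'/D|\le\sum_m|s-s_m|^{-1}$, summed over at most $2k^2$ complex zeros and poles. The values of $s$ that it makes bad are then within $2k^2/\Lambda$ of some $s_m$, and have measure at most $8k^4/\Lambda$.

To sum this estimate over $a$, let $O_a$ be the set of $\xi$ for which all maximizers of $\bar f$ on $B$ lie within $2\tau$ of $a$. Each $\xi$ lies in at most $5^k$ of these sets. If $\xi\in I_a$, then $|\nabla\bar w_i(y^*)|\le C\tau$, so
\[
|\bar w_i(y)-\bar w_i(y^*)|\le C|y-y^*|^2\quad\text{whenever }|y-y^*|\ge\tau .
\]
Regularity then gives $\xi+sw_i\in O_a$ for $|s|\le c$, with a constant $0<c\le1$. For these $s$ we also have $e^{-\|\xi\|^2/2}\le Ce^{-\|\xi+sw_i\|^2/4}$. On each line, therefore,
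\[
\int_{\text{bad via }i,D}e^{-\|\xi\|^2/2}\,ds
\le\frac C\Lambda\sup_{I_a\cap\text{line}}e^{-\|\xi\|^2/2}
\le\frac C\Lambda\int_{O_a\cap\text{line}}e^{-\|\xi\|^2/4}\,ds .
\]
Integrate over parallel lines and sum over $i$, $D$ and $a$. The probability that $\xi$ is bad for some $a$ is at most $C/\Lambda$.

\emph{Consequence for $\Gamma$.} Suppose $f$ is regular and $\xi$ is not bad for any $a$. Choose $a$ with $\xi\in I_a$. The minors are the coefficients of the alternating form $\mathcal V=\det(\Gamma\,\cdot,\dots,\Gamma\,\cdot)$. Hence $|\partial_w\mathcal V|\le C\Lambda\|w\|_a|\mathcal V|$ for all $w\in U$. Here the norm of a form is the Euclidean norm of its coefficients, which is the same in every orthonormal basis.

Let $b_1,\dots,b_k$ be an orthonormal basis of $(\ker\Gamma)^\perp$, so that $|\mathcal V|=|\mathcal V(b_1,\dots,b_k)|>0$. For a unit vector $\zeta\in\ker\Gamma$, write $(\partial_w\Gamma)\zeta=\sum_mt_m\Gamma b_m$. Since $\Gamma\zeta=0$,
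\[
(\partial_w\mathcal V)(b_1,\dots,b_{m-1},\zeta,b_{m+1},\dots,b_k)=t_m\mathcal V(b_1,\dots,b_k).
\]
Thus $|t|\le C\Lambda\|w\|_a$. By homogeneity,
\begin{equation}\label{eq:ker}
(\partial_w\Gamma)\zeta\in C\Lambda\|w\|_a\|\zeta\|\;\Gamma(\text{unit ball})\qquad(\zeta\in\ker\Gamma).
\end{equation}

\emph{Return to $y^*$.} Expanding $\nabla\bar f(y^*)=0$ about $a$ gives $A_a^{-1}\nabla\bar f(a)=y^*-a+O(\eps)$. Hence $\Gamma(z,0)=\nabla\bar z(y^*)+O(\eps\|z\|)$ for all $z\in U$. As $E(U)$ is convex and contains the ball of radius $\eps$, the image of the unit ball under $\Gamma$ lies in $CE(U)$.

Let $z$ and $v$ be as in the statement. The vector $\zeta=(z,-\Gamma(z,0)/\eps)$ lies in $\ker\Gamma$ and has norm at most $C$. Write $v=\nabla\bar w(y^*)+\eps u$ with $\|w\|\le1$ and $|u|\le1$. Then $|\nabla\bar w(a)|\le C\tau$, so $\|w\|_a\le C$. Also $\Gamma(w,0)=v+O(\eps)$. By \eqref{eq:dG} and H\"older continuity of the Hessians,
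\[
(\partial_w\Gamma)\zeta=\nabla^2\bar z(y^*)A^{-1}v+O(\tau^\gamma|v|+\eps).
\]
The error is $O(\eps)$, and \eqref{eq:ker} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
Again we may assume $\bar\Phi\in C^{2,\gamma}(B)$. For each $s$ choose a maximizer $y(s)$ of $\bar\Phi+s\bar z$ on $B$, and let $m(s)=\bar z(y(s))$. Adding the optimality inequalities for two values of $s$ shows that $m$ is non-decreasing.

Suppose $f$ is regular at $s$. The maximizers for nearby parameters are critical points close to $y^*$, so the implicit function theorem gives $y'(s)=A^{-1}\nabla\bar z(y^*)$. Hence $m'(s)\ge c|\nabla\bar z(y^*)|^2$.

The set $\{|m|\le a\}$ is an interval, and the integral of $m'$ over it is at most $2a$. The values of $s$ in question thus have Lebesgue measure at most $2a/(cb^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
Put $\sigma=\ln(2k\Lambda^2)$. For $i<i'$ define a quadratic form on $\mathcal S$ by
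\[
\Psi_{i,i'}(S)=\tr\bigl(S^2(\ln W_{i'}-\ln W_i)\bigr).
\]
These forms add over adjacent intervals. They are positive semidefinite because the logarithm is operator monotone \cite{Bhatia}. We claim that
\begin{equation}\label{eq:codim}
\Psi_{i,i'}(S)\le\sigma\|S\|_F^2\quad\text{on a subspace of codimension at most }(i'-i)^2 .
\end{equation}

Let $V=\ker(W_{i'}-W_i)$, and let $V'$ be its $W_i$-orthogonal complement, so that $\dim V'\le i'-i$. The norms $|\cdot|_i$ and $|\cdot|_{i'}$ agree on $V$. The requirement $SV'\subseteq V$ consists of at most $(i'-i)^2$ linear conditions. Suppose $S$ satisfies them and $\|S\|_F=1$. For $v\in V$ and $v'\in V'$,
\[
|Sv|_{i'}\le\Lambda|v|_{i'}=\Lambda|v|_i,\qquad |Sv'|_{i'}=|Sv'|_i\le\Lambda|v'|_i .
\]
So $W_{i'}^{1/2}SW_i^{-1/2}$ has operator norm at most $\sqrt2\Lambda$.

Let $(u_b,\nu_b)$ and $(u'_a,\nu'_a)$ be orthonormal eigenpairs of $W_i$ and $W_{i'}$. The weights $p_{ab}=(u_a'^\top Su_b)^2$ sum to one. The symmetry of $S$ and Jensen's inequality give
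\[
\Psi_{i,i'}(S)=\sum_{a,b}p_{ab}\ln\frac{\nu'_a}{\nu_b}
\le\ln\sum_{a,b}p_{ab}\frac{\nu'_a}{\nu_b}
=\ln\|W_{i'}^{1/2}SW_i^{-1/2}\|_F^2\le\sigma .
\]
This proves \eqref{eq:codim}.

Apply \eqref{eq:codim} to the $M$ intervals of length one. We obtain a subspace of dimension exactly $M$ on which every $\Psi_{i-1,i}$ is at most $\sigma\|S\|_F^2$. Restrict all the forms to this subspace.

For $m=1,2,4,\dots,\sqrt M$, let $T(m)$ be the maximum, over intervals of length $m$, of the sum of the $m^2$ largest eigenvalues of the corresponding form. Then $T(1)\le\sigma$. By \eqref{eq:codim}, all other eigenvalues of such a form are at most $\sigma$. The sum of a fixed number of largest eigenvalues is subadditive, by Ky Fan's maximum principle \cite{Bhatia}. Splitting an interval in half therefore gives
\[
T(2m)\le2\bigl(T(m)+3m^2\sigma\bigr),
\]
and by induction $T(m)\le3m^2\sigma$.

For $m=\sqrt M$ this bounds the trace of the form by $3M\sigma$. Adding over $\sqrt M$ intervals gives $\tr\Psi_{0,M}\le3M^{3/2}\sigma$. On the other hand, $\tr\Psi_{0,M}\ge M\lambda_{\min}(\ln W_M-\ln W_0)$.
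\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wit}]
Let $\Q$ be the $N$-dimensional space of functions $u\circ\pi$, where $u$ is a polynomial of degree at most two on $\R^k$. For $0\le i\le M$ put
\[
U_i=(h\Q+h'\Q)\cap\Hs_{jM+i}.
\]
These spaces have dimension at most $2N$, and each step lowers the dimension by at most one. We have $h'\Q\subseteq U_0$. Also $h$ vanishes at all but at most $(J+1)M$ of the first $(j+1)M$ queries, so
\begin{equation}\label{eq:dim}
\dim(h\Q\cap U_M)\ge N-(J+1)M\ge2M .
\end{equation}
Let $h_1,\dots,h_{2N}$ list a measurably chosen orthonormal basis of $U_M$, with repetitions if necessary. These are witnesses of level $j+1$. Set
\[
\tau=\min\{(\delta')^5,\ \delta^{16\sqrt M/\gamma}\},\qquad\eps=\tau^{1+\gamma}.
\]

Using (S) at time $jM+i$, apply Lemma \ref{lem:inv} to each $U_i$ with $\Lambda=1/\delta$. Using (S) at time $(j+1)M$, apply Lemma \ref{lem:value} to each $h_l$ with $a=\eps^3$ and $b=\eps/(4N)$. The exceptional events have total probability at most $C\delta$. From now on we work outside them, and assume that $f$ is regular, $|\bar h(y^*)|\ge\delta$ and $|\bar h'(y^*)|\ge\delta'$.

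Suppose the conclusion fails. Then $|\bar h_l(y^*)|<\tau^6\le\eps^3$ for all $l$, and consequently $|\nabla\bar h_l(y^*)|<\eps/(4N)$ for all $l$. Hence
\begin{equation}\label{eq:small}
|\bar z(y^*)|+|\nabla\bar z(y^*)|\le\eps\|z\|\qquad(z\in U_M).
\end{equation}
We show that this contradicts Lemma \ref{lem:slow}.

\emph{Norms on $h\Q$.} In the basis of Section \ref{sec:gp}, multiplication by a coordinate has norm at most $\sqrt{n+1}$ on $h_\circ$ times the polynomials of degree at most $n$. So for $z=h\cdot(u\circ\pi)$, the norm $\|z\|$ is at most $C(j+1)$ times the largest coefficient of $u$. Near $y^*$ we have $u=\bar z/\bar h$, and the derivatives of $1/\bar h$ of order at most two at $y^*$ are $O(\delta^{-3})$. Since $j+1\le1/\delta$,
\begin{equation}\label{eq:jet}
\|z\|\le C\delta^{-4}\bigl(|\bar z(y^*)|+|\nabla\bar z(y^*)|+\|\nabla^2\bar z(y^*)\|_F\bigr)\qquad(z\in h\Q).
\end{equation}
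The same holds for $h'$ and $\delta'$. By counting dimensions, every value, gradient and Hessian at $y^*$ is attained by some element of $h'\Q$.

\emph{The matrices $W_i$.} Write $E(U_i)=\{v:v^\top\Sigma_i^{-1}v\le1\}$. Here $\Sigma_i$ is $\eps^2I$ plus the sum of $\nabla\bar z(y^*)\nabla\bar z(y^*)^\top$ over an orthonormal basis of $U_i$. These matrices decrease by steps of rank at most one. Therefore the matrices
\[
W_i=A^{1/2}(\Sigma_i^{-1}+\tau^{-2}I)A^{1/2}
\]
increase by steps of rank at most one.

By \eqref{eq:jet} for $h'$, the set $E(U_0)$ contains the ball of radius $c(\delta')^4\ge\tau$, so $W_0\preceq C\tau^{-2}I$. By \eqref{eq:small}, $\Sigma_M\preceq2\eps^2I$, so $W_M\succeq c\eps^{-2}I$. It follows that
\begin{equation}\label{eq:gap}
\lambda_{\min}(\ln W_M-\ln W_0)\ge2\gamma\ln(1/\tau)-C\ge32\sqrt M\ln(1/\delta)-C .
\end{equation}

\emph{The space $\mathcal S$.} For $z\in h\Q\cap U_M$ put $S_z=A^{-1/2}\nabla^2\bar z(y^*)A^{-1/2}$. Since $\eps\le\delta^{16}$, \eqref{eq:small} and \eqref{eq:jet} give $\|z\|\le C\delta^{-4}\|S_z\|_F$. By \eqref{eq:dim}, the matrices $S_z$ form a space of dimension at least $2M$.

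Let $\|z\|=1$ and $|x|_i\le1$. Then $v=A^{1/2}x$ lies in $E(U_i)$ and has $|v|\le\tau$. The vector $A^{1/2}S_zx=\nabla^2\bar z(y^*)A^{-1}v$ has length at most $C\tau$. By Lemma \ref{lem:inv} and \eqref{eq:small}, it also lies in $C\delta^{-1}E(U_i)$. Thus $|S_zx|_i\le C\delta^{-1}\le C\delta^{-5}\|S_z\|_F$.

Lemma \ref{lem:slow} now applies with $\Lambda=C\delta^{-5}$. It bounds the left side of \eqref{eq:gap} by $30\sqrt M\ln(1/\delta)+C$, which is a contradiction for small $\delta$.
\end{proof}

\subsection{Decay of regret}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first two steps prove (a), and the last two prove (b).

\medskip\noindent$\bullet$ \textbf{Global.} Fix a sample that is $C^{2,\gamma}$, satisfies Lemma \ref{lem:growth}, and has $x^*$ in some core. Since $f$ is Lipschitz on $\D$, we have $r(x^+)\le C\rho^3$, and hence $|x^+-x^*|\le C\rho^{3/2}$.

Only finitely many cores precede the first one that contains $x^*$. They are compact and miss $x^*$. So for small $\rho$ the algorithm selects the first patch whose core contains $x^*$. With $y^*=\pi x^*$ we then have $|y_0-y^*|\le C\rho^{5/4}\le\rho$. Since $|y-y^*|\le\|\pi\|\,|\psi(y)-x^*|$, quadratic growth passes to $F=f\circ\psi$. Thus $y^*$ is a critical point of $F$ with negative definite Hessian.

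\medskip\noindent$\bullet$ \textbf{Local.} If $k=0$ there is nothing more to show for this sample. Otherwise, for small $\rho$, Proposition \ref{prop:local} shows that each query of phase $j$ has regret at most $C\rho_j^2\le\exp(-\lambda^j)$. Define
\[
\eta_k^-=\frac{P\ln\lambda}{n_k}.
\]
Let $T_0$ be a deterministic bound on the number of evaluations before phase $0$, and let $T=T_0+\max_{k\le d}n_k$. A query made at time $t>T$ belongs to a phase $j\ge P(t-T)/n_k$. This gives the bound in (a).

For almost every sample with $x^*$ in a core, the bound therefore holds for all sufficiently small $\rho$. By dominated convergence, its failure probability is below $\alpha$ for some deterministic $\rho$.

For large $k$, \eqref{eq:par} gives
\[
P\ln\lambda=\ln(\gamma R/4)=\ln k-\tfrac12\ln\ln k-\tfrac12\ln\ln\ln k+O(1).
\]
Together with $n_k=\frac{k^2}2(1+O(1/\ln k))$, this is the stated expansion of $\eta_k^-$.

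\medskip\noindent$\bullet$ \textbf{Iterating the witnesses.} Fix an algorithm, a patch with $k\ge1$, an integer $K$, and $M,J$ as in Proposition \ref{prop:wit}. Put
\[
\Theta=\max\bigl\{30,\ (96\sqrt M/\gamma)^{1/(J+1)}\bigr\},\qquad\eta_k^+=\frac{\ln\Theta}M .
\]
For $j\le0$ let the list $\mathcal G_j$ consist of $h_\circ$. For $j\ge0$ let $\mathcal G_{j+1}$ list the $2N$ witnesses that Proposition \ref{prop:wit} assigns to each pair in $\mathcal G_{j-J}\times\mathcal G_j$. By induction, $|\mathcal G_j|\le(2N)^{2^j-1}$ for $j\ge0$.

For small $\theta>0$ and $j\ge-J$, let $\delta_j=\theta^{\Theta^{j+J}}$. For $j\ge0$ we then have
\[
\delta_j\le\delta_{j-J}\le\frac1{j+1},\qquad
\delta_{j+1}\le\min\bigl\{\delta_j^{30},\ \delta_{j-J}^{96\sqrt M/\gamma}\bigr\}.
\]
For regular $f$, consider the assertion
\begin{equation}\label{eq:all}
\max_{h\in\mathcal G_j}|\bar h(y^*)|\ge\delta_j\qquad\text{for all }j\ge-J .
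\end{equation}
The inequality holds for $j\le0$ once $\theta\le\min_\D h_\circ$. Apply Proposition \ref{prop:wit} and take a union bound over the first level that fails and over the pairs of witnesses. The probability that $f$ is regular and \eqref{eq:all} fails is at most
\[
C\sum_{j\ge0}(2N)^{2^{j+1}}\theta^{30^j},
\]
which tends to zero with $\theta$. So almost every regular $f$ satisfies \eqref{eq:all} for some $\theta>0$.

\medskip\noindent$\bullet$ \textbf{From witnesses to regret.} The last conclusion holds simultaneously for the countably many patches and integers $K$. If $x^*$ lies in the core of a patch, then almost surely $f$ is regular there for some $K$, with $\psi(y^*)=x^*$.

Given $t$, take $j=\lceil t/M\rceil$. By \eqref{eq:all}, some $h\in\mathcal G_j$ has $|h(x^*)|\ge\delta_j$. This $h$ is $1$-Lipschitz and vanishes at $x_t$, so $|x_t-x^*|\ge\delta_j$. Lemma \ref{lem:growth} gives
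\[
r(x_t)\ge c\,\delta_j^2\ge\exp\bigl(-C_*\Theta^{t/M}\bigr)=\exp\bigl(-C_*e^{\eta_k^+t}\bigr)
\]
with a finite $C_*$ that does not depend on $t$.

It remains to choose $M$. If $\ln k<48$, take $M=1$. Otherwise take the power of $4$ in $[4N/\ln k,\,16N/\ln k)$, which is at most $N/3$. Then $(J+1)M=\frac{k^2}2(1+O(1/\ln k))$, and
\[
\frac{\ln30}M\le\frac{1.8\ln k}{k^2},\qquad
\frac{\ln(96\sqrt M/\gamma)}{(J+1)M}=\frac{2\ln k-\ln\ln k+O(1)}{k^2}.
\]
For large $k$ the second quantity is the larger, and it equals $\eta_k^+$.
\end{proof}

\end{document}
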